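# Short Convergence Proofs for Single Pass Lookahead Search and Nearest-Neighbor Martingale under Corrected Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Essis-Breton and Gaillardetz (2020) proposed two Monte Carlo algorithms for constrained multiple exercise American options: Single Pass Lookahead Search (SPLS) and Nearest-Neighbor Martingale (NNM). Their main result is that both converge to the option price. Small examples show that this is false in the stated generality, and we give a short proof of a corrected statement. Like them, we assume bounded decisions, a bounded Lipschitz payoff, bounded martingale weights and dense bases. With $N$ sample paths and $o(N)$ basis cells, we prove three things. 1) SPLS converges in mean to the price, provided that the basis approximates with feasible strategies and that breaking a constraint never pays. 2) NNM converges in mean to its own dual value, both in and out of sample. 3) That dual value can lie on either side of the price, but a known decision-dependent penalty brings it arbitrarily close when breaking a constraint never pays and the weight bound is large enough. The proofs use Hoeffding's lemma on a finite grid, a telescoping sum and weak compactness.

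---

Monte Carlo methods bracket the price of an American option by evaluating an exercise strategy and a martingale (Rogers 2002, Haugh and Kogan 2004). A strategy can be obtained by sampled lookahead (Kearns, Mansour and Ng 2002). A martingale can be obtained by minimizing a sample average, an approach analyzed for single exercise options by Desai, Farias and Moallemi (2012), Belomestny (2013), Lelong (2016), and Alfonsi, Kebaier and Lelong (2024). Essis-Breton and Gaillardetz (2020), cited below as EG, apply both ideas to options with many rights and constraints, using step functions on random Voronoi cells. Their convergence argument runs over twelve subsections and estimates shatter coefficients of tessellations and covering numbers of the optimization operators. We know of no other proof.

Our argument needs none of these estimates. The centroids are independent of the sample, so we condition on them, and only a finite list of weights remains to be controlled. For SPLS, we bound the loss of one decision and add the losses over time. For NNM, the fitted process is not a true martingale. We average it over the simulation and show that every weak limit of the averages is one. The growth conditions improve as well:

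| Estimate | Weakest condition for consistency in EG | Condition here |
|---|---|---|
| SPLS, $m$ cells per date | $m^2<N$ | $m=o(N)$ |
| NNM in sample, $pq$ cells per date | $p^2q^2=o(N)$ | $pq=o(N)$ |
| NNM out of sample | $p^3q^3=o(N)$ | $pq=o(N)$ |

The statement of EG has to change in two places. First, their dual formula does not give the price in general (Section 5), so NNM reaches the price only for special options or with another penalty. Second, SPLS needs an assumption on the constraints, and its denseness assumption must refer to feasible strategies (Section 6). We do not treat the energy distance tests of EG or reproduce their intermediate tail bounds.

The individual tools are known. The grid bound is standard in learning theory and stochastic programming (Devroye, Györfi and Lugosi 1996; Shapiro, Dentcheva and Ruszczyński 2009). Adding one-step losses is the performance difference identity of Kakade and Langford (2002). Weak limits of discretized multistage programs appear in Pennanen (2005). The corrected penalty comes from Rogers (2007) and Brown, Smith and Sun (2010); Schoenmakers (2012) and Bender, Schoenmakers and Zhang (2015) give versions for multiple stopping. Our contribution is the short argument for these two algorithms and the counterexamples.

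## 1 Constrained Multiple Exercise American Options

Let $S=(S_0,\dots,S_T)$ be a process in $\mathbb R^d$ with $S_0$ fixed. A decision $x_t$ consists of an exercise flag $e_t\in\{0,1\}$ and the controls. It lies in a compact subset $A$ of a Euclidean space. On a path $s$, the constraint allows a nonempty closed set $\Gamma(s)\subset A^{T+1}$ of decision sequences, and $J(x,s)$ is the total discounted payoff.

A *strategy* is an adapted decision process, which may use independent randomization. It is *feasible* if $X\in\Gamma(S)$ almost surely. We suppose that a feasible strategy exists. The price is

$$V=\sup_{X\text{ feasible}}E\,J(X,S).\tag{1.1}$$

All data are Borel, optimizers are selected measurably, and sequences carry the maximum norm. We use two assumptions on the payoff.

**(H1)** $J(\cdot,s)$ is defined on all of $A^{T+1}$, bounded by $B$ and $K$-Lipschitz.

**(H2)** Breaking the constraint never pays: at any history that has a feasible continuation, dropping the constraint does not raise the best conditional expected payoff.

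EG assume (H1) without saying what $J$ pays at infeasible decisions. We add (H2) to settle this. It can be arranged whenever there is a nonanticipative Lipschitz map $R(\cdot,s)$ onto $\Gamma(s)$ that fixes $\Gamma(s)$. One replaces $J(x,s)$ by $J(R(x,s),s)$, which changes nothing on feasible decisions. For a volume cap, $R$ truncates each order to the remaining volume. For finite $A$ and any constraint that does not involve the stock, $R$ replaces a decision whenever keeping it would leave no feasible completion.

**Value Functions**

Ignoring the constraint, set $Q_T=J$ and

$$V_t(x_{0:t-1},s_{0:t})=\max_{x_t\in A}Q_t(x_{0:t},s_{0:t}),\qquad Q_{t-1}=E[V_t\mid S_{0:t-1}],$$

with the decisions held fixed in the expectation. Along any path and any decision sequence,

$$J=V_0-\sum_{t=0}^T(V_t-Q_t)+\sum_{t=1}^T(V_t-Q_{t-1}).\tag{1.2}$$

The best conditional expected payoff at time $t$ is $V_t$, and the best one after choosing $x_t$ is $Q_t$. Under (H2), $V_0=V$.

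**Uniform Deviation**

Write $P$ for integration over a fresh path and $P_N$ for the average over $N$ independent paths. Let $C$ be a compact set with an $\epsilon$-net of $n_\epsilon$ points. Let $\phi_w(s)$ be bounded by $b$ and $L$-Lipschitz in $w\in C^k$. Then

$$E\sup_w|(P_N-P)\phi_w|\le\eta:=\inf_{\epsilon>0}\left\{2L\epsilon+b\sqrt{\frac{2\log(2n_\epsilon^k)}{N}}\right\}.\tag{1.3}$$

For fixed $C$, $b$ and $L$, we have $\eta\to0$ whenever $k=o(N)$. Proofs of (1.2) and (1.3) are in Methods.

## 2 Single Pass Lookahead Search

### 2.1 Algorithm

At time $t$, SPLS draws fresh independent paths from the law of $S$ given $S_{0:t}$. For each later date $u$, it uses $m_{u-t}$ of them as the centroids of a Voronoi partition for $S_{t:u}$. A *projected strategy* assigns a weight in $A$ to each cell, and a single weight to date $t$. With $m=\max_j m_j$, there are at most $1+Tm$ weights.

On $N$ further paths, SPLS maximizes the average payoff among the weights that satisfy the constraint on all $N$ paths. It plays the weight for date $t$, or any decision if no weights qualify. Call the resulting strategy $\hat X$. The estimate $\bar V$ is the average of $J(\hat X,S)$ over $\widetilde N$ independent runs.

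### 2.2 Convergence

All limits in this article send $N$, $\widetilde N$ and the basis sizes to infinity. In this section, $\eta$ is (1.3) with $C=A$, $b=B$, $L=K$ and $k=1+Tm$.

#### 2.2.1 Convergence in Bayes-Value

Fix the history and the centroids at time $t$. Call a projected strategy *admissible* if it is feasible with conditional probability one. Let $v_t$ be the supremum of the conditional expected payoffs of the admissible projected strategies, with $v_t=-B$ if there are none. Under (H1), the decision that SPLS plays satisfies

$$E[Q_t\mid\text{history, centroids}]\ge v_t-2\eta,\qquad\text{and}\qquad E|\bar V-EJ(\hat X,S)|\le B/\sqrt{\widetilde N}.\tag{2.1}$$

So each lookahead asymptotically does as well as its class allows, and $\bar V$ estimates the value of the strategy generated. EG describe their Bayes-value informally, through the strategies that the projected lookahead can produce. We take (2.1) as the precise form of that statement.

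#### 2.2.2 Consistency

The denseness assumption is the following.

**(H3)** For each $t$, $E(V_t-v_t)\to0$ at the history visited by SPLS.

By (H1) and (H2), this holds when admissible projected strategies approximate an optimal continuation in mean at those histories. Under (H1) and (H2),

$$E|\bar V-V|\le\sum_{t=0}^TE(V_t-v_t)+2(T+1)\eta+B/\sqrt{\widetilde N}.\tag{2.2}$$

Hence, **under (H1)–(H3) and $m=o(N)$,**

$$E|\bar V-V|\to0.\tag{2.3}$$

If the lookahead imposes no constraint and relies on (H2) instead, then (H3) is automatic for every law of $S$. See Methods for the proofs.

## 3 Nearest Neighbor Martingale

### 3.1 Algorithm

Fix $U>0$ and a dimension $\ell$. Let $\mathcal M$ be the set of martingale difference sequences $I=(I_1,\dots,I_T)$ with values in $[-U,U]^\ell$. For bounded functions $\psi_t:A^{T+1}\to\mathbb R^\ell$, define the dual payoff and the dual value by

$$D(I,s)=\sup_{x\in\Gamma(s)}\Big\{J(x,s)-\sum_{t=1}^T\psi_t(x)\cdot I_t\Big\},\qquad W=\inf_{I\in\mathcal M}E\,D(I,S).\tag{3.1}$$

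The penalty of EG is $\sum_tM_te_t$ with $M_t=I_1+\dots+I_t$. This is the case $\ell=1$ and $\psi_t(x)=\sum_{u\ge t}e_u$. They also assume a bound on the martingale, and $W$ is their dual value within our bound $U$ on the increments. Under (H1), $D$ is convex in $I$, bounded by some $b$, and $L$-Lipschitz in $I$ for some $L$. The convergence proof uses no other property of $D$.

For each $t$, NNM draws at most $p$ independent centroids from the law of $S_{0:t-1}$. Their Voronoi cells are the *conditioning cells*. Each is split according to $S_t$, using at most $q$ independent centroids drawn from the law of $S_t$ given the centroid of that cell. The step function $I^w_t$ takes one weight in $[-U,U]^\ell$ on each resulting cell.

On an independent sample of $N$ paths, NNM minimizes $P_ND(I^w)$ subject to

$$P_N(I_t^w\mathbf 1_c)=0\quad\text{for every }t\text{ and every conditioning cell }c.\tag{3.2}$$

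Let $\hat I$ be a minimizer. The *relaxed dual value* is $\bar{\bar W}=P_ND(\hat I)$. The *projected dual value* $\bar W$ is the average of $D(\hat I)$ over $\widetilde N$ new paths.

### 3.2 Convergence

In this section, $\eta$ is (1.3) with $C=[-U,U]^\ell$ and $k=Tpq$.

#### 3.2.1 Convergence in Bayes-Value

Let $W_N$ be the minimum of $PD(I^w)$ subject to (3.2), which is the best value in the projected class. Under (H1),

$$E|\bar{\bar W}-W_N|\le\eta,\qquad E|PD(\hat I)-\bar{\bar W}|\le\eta,\qquad E|\bar W-PD(\hat I)|\le b/\sqrt{\widetilde N}.\tag{3.3}$$

The last bound needs no relation between $\widetilde N$ and the other parameters.

#### 3.2.2 Consistency

The denseness assumption is now the following.

**(H4)** For each $I\in\mathcal M$ there are step functions $G_t$ on the cells, chosen from the centroids alone, with $E|G_t-I_t|\to0$.

This is automatic if the law of $S_t$ given $S_{0:t-1}$ is weakly continuous in the past, for each $t$. **Under (H1), (H4) and $pq=o(N)$,**

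$$E|\bar{\bar W}-W|\to0\qquad\text{and}\qquad E|\bar W-W|\to0.\tag{3.4}$$

The result also holds for the iterative solver of EG, kept within $[-U,U]^\ell$, if its learning rate is fixed and the number of iterations tends to infinity.

#### 3.2.3 Convergence to the Price

To recover the price, round each decision to an $\epsilon$-net $A_\epsilon$ of $A$. Let $\psi_t(x)$ be the indicator vector of the rounded past decisions $x_{0:t-1}$, padded with zeros to length $\ell=|A_\epsilon|^T$. **With this penalty, under (H1), (H2) and $U\ge2B$,**

$$V\le W\le V+K\epsilon.\tag{3.5}$$

For finite $A$, no rounding is needed and $W=V$. Otherwise, under the assumptions of (3.4), the estimates converge to $V$ if $\epsilon$ decreases slowly enough. This penalty uses exponentially many martingales, so we make no claim about its speed. See Methods for the proofs.

## 4 An American Option

The penalty of EG is correct for a single exercise right with no control and discounted payoffs $0\le f_t\le U$. Here $D=\max\{0,\max_t(f_t-M_t)\}$, and the argument is that of Rogers (2002) and Haugh and Kogan (2004).

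Optional sampling gives $W\ge V$. If $M$ is the martingale part of the Snell envelope $Y$, its increments are bounded by $U$ and $f_t-M_t\le Y_t-M_t\le V$. So $W=V$, and under the assumptions of (3.4) NNM converges to the price.

## 5 A Passport Option

The same penalty fails for two unconstrained options with one period. Take $S_0=0$, let $S_1=\pm1$ with equal probabilities, and take $U\ge1$.

**Dual Value above the Price.** The holder picks a position $y_0\in[-1,1]$ and receives $(y_0S_1)_+e_1$. The price is $1/2$. The dual payoff is $(1-I_1)_+$, whose mean is at least $1$, with equality for $I_1=0$. So $W=1$.

**Dual Value below the Price.** The holder receives $S_1e_1$, and the price is again $1/2$. The dual payoff is $(S_1-I_1)_+$, which vanishes for $I_1=S_1$. So $W=0$.

Both options satisfy (H1), (H2) and (H4). By (3.4), NNM converges to $1$ and to $0$ respectively, and in neither case to the price. Removing the bound $U$ does not change either dual value.

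The derivation of the dual in EG bounds the payoff of anticipating controls by the value function, which fails for the first option. It also uses $E\sum_tM_te_t=0$ for every strategy, which fails for the second.

## 6 Two Constrained Options

**Failure without (H2).** Let $S_0=S_1=0$ and let $S_2$ be uniform on $[0,1]$. The payoff is $y_0/2+e_1$ with $y_0\in[0,1]$, and the constraint is $y_0e_1\le S_2$. Feasibility forces $y_0e_1=0$, so $V=1$. The payoff satisfies (H1). Constant continuations are optimal among the feasible ones, so the basis loses nothing.

The first lookahead plans $e_1=1$ and plays $y_0=\min_nS_2^n$. The second lookahead allows $e_1=1$ only if the minimum of its new sample is at least $y_0$. This has probability $1/2$, so $E\bar V\to1/2$.

**Failure without (H3).** Let $S_0=0$ and let $S_1=S_2$ be uniform on $[-1,1]$. The payoff is $e_0/8+S_1e_1$, with constraints $e_0+e_1\le1$ and $e_1=e_2$. Then $V=1/4$, and (H1) and (H2) can be arranged as in Section 1.

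At time $0$, the cells for dates $1$ and $2$ form two independent partitions into intervals, almost surely with no common interior endpoint. Let $N$ grow fast enough that, with probability tending to one, the sample meets every interval of their common refinement. Adjacent intervals share a cell at one of the two dates, so $e_1=e_2$ forces $e_1$ to be constant. Waiting then has sample value tending to $0$. SPLS exercises at once, and $E\bar V\to1/8$.

## 7 Conclusion

The convergence of SPLS and NNM does not require a dimension analysis of Voronoi tessellations. With $o(N)$ cells, SPLS converges to the price under (H1)–(H3), and NNM converges to its dual value under (H1) and (H4). The same growth condition serves for NNM in and out of sample. Whether the dual value equals the price depends on the penalty, and the penalty of EG does not ensure it.

## 8 Methods

The proofs follow the order of the results. Sections 8.1–8.3 prove the two consistency statements, and Sections 8.4 and 8.5 prove the supplements. We write $\pi Z$ for the centroid of the cell containing $Z$, with ties broken by index.

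For $p$ independent centroids with the same law $\mu$ as $Z$, we have $\pi Z\to Z$ in probability (Cover and Hart 1967). Indeed,

$$\Pr(|\pi Z-Z|\ge\epsilon)=E\big(1-\mu\{z:|z-Z|<\epsilon\}\big)^p\to0,$$

because $Z$ lies in the support of $\mu$ almost surely.

### 8.1 Value Functions and Uniform Deviation (1.2, 1.3)

By backward induction, $V_t$ and $Q_t$ are bounded by $B$ and $K$-Lipschitz in the decisions, so the maxima are attained. The right side of (1.2) telescopes to $Q_T=J$.

Along a strategy, the terms $V_t-Q_{t-1}$ are martingale differences. The terms $V_t-Q_t$ are nonnegative, and they vanish when $x_t$ maximizes $Q_t$. So $V_0$ is the best expected payoff without the constraint. The same argument started at time $t$ gives the stated meaning of $V_t$ and $Q_t$.

For (1.3), put $Z_w=(P_N-P)\phi_w$. Rounding each weight to the net changes $Z_w$ by at most $2L\epsilon$ and leaves $n_\epsilon^k$ choices of $w$. Hoeffding's lemma (Hoeffding 1963) states that a centered variable confined to an interval of length $2b$ has moment generating function at most $e^{\lambda^2b^2/2}$. Thus $Ee^{\pm\lambda Z_w}\le e^{\lambda^2b^2/(2N)}$. By Jensen's inequality, the maximum over the rounded weights satisfies

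$$\lambda\,E\max_w|Z_w|\le\log(2n_\epsilon^k)+\frac{\lambda^2b^2}{2N}.$$

Optimizing over $\lambda>0$ gives (1.3).

### 8.2 SPLS Consistency (2.1, 2.2, 2.3)

Condition on the history and the centroids at time $t$. Let $\phi_w$ be the payoff of the projected strategy with weights $w$. It is bounded by $B$ and $K$-Lipschitz in $w$, so $\Delta=\sup_w|(P_N-P)\phi_w|$ has mean at most $\eta$.

Fix an admissible $w$. It almost surely satisfies the sampled constraints, so the lookahead returns weights $\hat w$ with $P_N\phi_{\hat w}\ge P_N\phi_w$. These weights define an adapted continuation that starts with the decision played. Therefore

$$Q_t\ \ge\ P\phi_{\hat w}\ \ge\ P_N\phi_{\hat w}-\Delta\ \ge\ P_N\phi_w-\Delta\ \ge\ P\phi_w-2\Delta.$$

Take the expectation over the sample and then the supremum over $w$. This gives the first bound in (2.1), which is trivial if no $w$ is admissible. The second bound holds because $\bar V$ averages $\widetilde N$ independent variables bounded by $B$.

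Now take expectations in (1.2) along $\hat X$, and use $V_0=V$:

$$0\le V-EJ(\hat X,S)=\sum_{t=0}^TE(V_t-Q_t)\le\sum_{t=0}^TE(V_t-v_t)+2(T+1)\eta.$$

This proves (2.2), and (2.3) follows. ∎

### 8.3 NNM Consistency (3.3, 3.4)

Given the centroids, (1.3) applies to $\phi_w=D(I^w)$ and yields the first two bounds in (3.3). The third is again the variance bound for a sample mean. Since $\eta\to0$, it suffices to prove (3.4) for $\bar{\bar W}$. We show that

$$E(\bar{\bar W}-W)_+\to0\qquad\text{and}\qquad\liminf E\bar{\bar W}\ge W.$$

These imply the claim, because $|z|=2z_+-z$. Statements about increments are read one coordinate at a time.

**Step 1: upper bound.** Fix $I\in\mathcal M$, take $G$ from (H4), and clip it to $[-U,U]$. In each conditioning cell $c$, scale down the weights that have the sign of $P_N(G_t\mathbf 1_c)$ until this average is zero. The result $G'$ stays in $[-U,U]$ and satisfies (3.2). The cost of the change is

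$$P_N|G'_t-G_t|=\sum_c|P_N(G_t\mathbf 1_c)|\le P_N|G_t-I_t|+\sum_c|P_N(I_t\mathbf 1_c)|.$$

Given the centroids, $P_N(I_t\mathbf 1_c)$ has mean zero and variance at most $U^2P(c)/N$. By Cauchy–Schwarz, the last sum has mean at most $U\sqrt{p/N}$. Hence $EP_N|G'_t-I_t|\to0$.

We have $\bar{\bar W}\le P_ND(G')$, and $D$ is Lipschitz, so $P_ND(G')\to PD(I)$ in mean. It follows that $\limsup E(\bar{\bar W}-W)_+\le PD(I)-W$. The right side is arbitrarily small for a suitable $I$.

**Step 2: lower bound.** Average the fitted increments over the centroids and the sample: $\tilde I_t(s)=E\hat I_t(s)$. The process $\tilde I$ is adapted and bounded by $U$. By (3.3) and the convexity of $D$,

$$E\bar{\bar W}\ge E\,PD(\hat I)-\eta\ge PD(\tilde I)-\eta.$$

Let $\varphi$ be a bounded continuous function of $S_{0:t-1}$. The function $\varphi\circ\pi$ is constant on conditioning cells, so (3.2) gives $P_N(\hat I_t\,\varphi\circ\pi)=0$. Therefore

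$$|P(\tilde I_t\varphi)|\le U\,EP|\varphi-\varphi\circ\pi|+E\sup_w|(P-P_N)(I^w_t\,\varphi\circ\pi)|.$$

The first term tends to zero by the convergence of centroids, and the second by (1.3). So every weak $L^2$ limit point of $\tilde I$ belongs to $\mathcal M$.

The adapted processes bounded by $U$ form a closed, bounded, convex subset of $L^2$, which is weakly sequentially compact. On this set, $I\mapsto PD(I)$ is convex and norm continuous, hence weakly lower semicontinuous. Thus $\liminf PD(\tilde I)\ge W$. ∎

**Iterative solver.** The solver of EG minimizes repeatedly over a box of radius $\rho$ around the current weights, subject to (3.2). That box contains the point a fraction $\theta=\min\{1,\rho/(2U)\}$ of the way to a global minimizer. By convexity, the optimization error after $n$ iterations is at most $2b(1-\theta)^n$. The proof of (3.4) uses minimality only in $\bar{\bar W}\le P_ND(G')$, where a vanishing error is harmless.

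### 8.4 Corrected Dual Value (3.5)

For a feasible strategy $X$, the vector $\psi_t(X)$ is known at time $t-1$. The penalty therefore has mean zero for every $I\in\mathcal M$, which gives $W\ge V$.

For the other bound, give each rounded past $y_{0:t-1}$ the increment

$$V_t(y_{0:t-1},S_{0:t})-Q_{t-1}(y_{0:t-1},S_{0:t-1}).$$

These are martingale differences bounded by $2B$. Let $x$ be any decision sequence and let $y$ be its rounding. By (1.2) along $y$, the payoff $J(y,s)$ minus the penalty is at most $V_0=V$. Since $J(x,s)\le J(y,s)+K\epsilon$, we get $D\le V+K\epsilon$. ∎

### 8.5 Automatic Denseness (H3, H4)

Suppose $\pi Z\to Z$ in probability, and let $h$ be a Borel function with values in a compact set $C$. Choose a bounded continuous $\varphi$ with $E|\varphi(Z)-h(Z)|\le\epsilon$. On each cell, let $G$ be a point of $C$ nearest to the value of $\varphi$ at the centroid. Then

$$|G(Z)-h(Z)|\le2|\varphi(\pi Z)-h(Z)|,$$

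and the mean of the right side is asymptotically at most $2\epsilon$. So step functions with values in $C$ approximate $h$ in mean.

**SPLS without imposed constraints.** Fix the past decisions and the observed path, and apply this approximation to each decision of an optimal continuation. By (H1), $V_t-v_t\to0$ in mean over the centroids. The gap $V_t-v_t$ is $2K$-Lipschitz in the past decisions, so a finite net shows that its supremum over them also tends to zero in mean. Bounded convergence over the observed path gives (H3).

**NNM with a weakly continuous kernel $\kappa$.** Put $Z=S_{0:t-1}$ and let $O$ be the open ball of radius $\epsilon$ around $S_t$. Take the conditioning centroids from one infinite sequence, so that $\pi Z\to Z$ almost surely. Weak continuity gives

$$\liminf\kappa(\pi Z,O)\ge\kappa(Z,O)>0\quad\text{almost surely}.$$

The probability that all $q_t$ second-level centroids miss $O$ is $E(1-\kappa(\pi Z,O))^{q_t}$, which tends to zero. So the two-level centroid converges in probability to $S_{0:t}$, and the approximation above gives (H4). ∎
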